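\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ppre}{p^{\mathrm{pre}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Shtarkov Resampling for Provable Inference-Time Alignment\\ without Value Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

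\begin{abstract}
We study the total cost, training included, of sampling from a reward-tilted generative model through black-box queries. Guarantees for value-guided samplers start from a numerically accurate soft-value estimate, and learning one from rollouts can cost exponentially many samples in the reward range. We show that it is enough for \emph{some unknown} member of a known class $\cF$ to bound the values from above, with average slack $C$. \textbf{Shtarkov Resampling} then reaches total-variation error $O(\epsilon)$ on a $T$-step model with $O(T^2C\,\Sh(\cF)/\epsilon)$ queries, in one forward pass and with no training. Here $\Sh(\cF)$ is the worst-case Shtarkov sum of the class. For every class, at constant accuracy and for large enough $C$ and $T$, we prove a lower bound that matches up to a squared logarithm and also applies to algorithms that train. As a consequence, a guidance signal only has to \emph{rank} states. An uncalibrated score, or an imprecise and intransitive pairwise judge, gives alignment at a cost linear in the reward range. The same argument yields short approximation schemes for counting the words accepted by a nondeterministic automaton and for the total-variation distance between hidden Markov models.
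\end{abstract}

\section{Introduction}

Inference-time methods steer a pretrained model by scoring partial generations and spending compute on the promising ones. Two questions determine when this can work. (1) \textbf{What must a guidance signal get right} for the output to have the desired distribution? (2) \textbf{What does alignment cost in total}, once the queries spent on learning the signal are counted?

We use the standard KL-regularized formulation. For a pretrained model $\ppre$ and a reward $r$, with the temperature absorbed into $r$, the target is
\begin{equation}\label{eq:objective}
p^*=\argmax_{p}\ \E_{x_0\sim p}[r(x_0)]-\mathrm{KL}(p\,\|\,\ppre),
\qquad\text{that is,}\qquad p^*(x_0)\propto e^{r(x_0)}\ppre(x_0).
\end{equation}
The model generates $x_0$ through a Markov chain $x_T,\dots,x_0$, and we can only sample its transitions.

Madhow et al.~\cite{lcb} treat this problem in three stages. They collect rollouts, fit value estimates and Learnable Chernoff Baselines (LCBs), and run rejection sampling at each step. Their last stage is cheap. For $|r|\le B$, however, their end-to-end bound multiplies the value-estimation error by $e^{2B}$, so it calls for exponentially many training rollouts. They identify the quality of the guidance signal as the limitation of the method, and propose training-free signals as future work. The obstacle is that such signals may order states sensibly while being far from the soft values numerically.

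\begin{table}[t]
\centering
\caption{Guidance classes and their Shtarkov numbers (Proposition~\ref{prop:classes}).}
\label{tab:classes}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Signal} & \textbf{Class $\cF$} & $\Sh(\cF)$\\
\midrule
$k$ nonnegative features & their weighted sums and maxima & $\le k$\\
features $s\in\R^d$ & $|\langle\theta,s\rangle|$ & $d$\\
a real score & nondecreasing $f>0$ with $\sup f\le e^D\inf f$ & $\Theta(1+D)$\\
features $s\in\{\pm1\}^d$ & $\exp\langle\theta,s\rangle$ & $2^d$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The main contribution} of this paper is a sampler that takes a \emph{class} of value functions in place of a value estimate, together with a nearly matching lower bound for every class. The cost is governed by one number attached to the class (Table~\ref{tab:classes}), and has no other dependence on the reward range or the dimension.

\medskip\noindent\textbf{Structure of the solution.} A weighted cloud of particles can represent $\ppre$ without bias under any resampling rule with positive probabilities. The cloud also represents $p^*$, provided that no new particle carries a large share of the total value. Sequential Monte Carlo (SMC) enforces this for one given value function. The requirement is only an inequality, so it can be enforced for many value functions at once.

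\medskip\noindent\textbf{The Shtarkov Resampling algorithm.} Shtarkov Resampling (SR) selects each particle in proportion to the \emph{largest} share of the cloud that any member of $\cF$ assigns to it. It never decides which member is correct. For a ranking, the rule is to divide each particle's weight by the total weight ranked at least as high, with a floor on the denominator.

\medskip\noindent\textbf{A summary of results.} Let $\hat q$ be the output law of SR with $N$ particles.
\begin{enumerate}[leftmargin=*]
\item If $\cF$ contains upper bounds on the values that have average slack $C$ and fail with probability $\delta$ under $p^*$, then (Theorem~\ref{thm:upper})
\[
d_{TV}(\hat q,p^*)\le\delta+\frac{24\,T\,C\,\Sh(\cF)}{N}.
\]
With no assumption at all, SR attains the usual $\chi^2$ guarantee of SMC for the best member of $\cF$ at each step, at the price of $O(\Sh(\cF))$ times as many particles (Corollary~\ref{cor:oracle}).
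\item For every class with finite Shtarkov number, and all large enough $C$ and $T$, the optimal number of queries at constant accuracy is $\widetilde\Theta(T^2C\,\Sh(\cF))$ (Theorem~\ref{thm:lower}). In the worst case, training and backtracking save at most logarithmic factors over SR.
\item Suppose a judge compares two states correctly whenever their soft values differ by more than $\Delta$, and one step raises the exponentiated value by at most a factor $L$. Then $O(T^2Le^{\Delta}(1+B)/\epsilon)$ queries suffice (Theorem~\ref{thm:judge}). For Gaussian diffusion with bounded data and a Lipschitz reward, polynomially many steps make $L$ a constant (Proposition~\ref{prop:diffusion}).
\item SR aligns hidden Markov models (HMMs) to automaton rewards in polynomial time. It gives a fully polynomial randomized approximation scheme (FPRAS) for the total-variation distance between two HMMs, and a short proof that \#NFA has an FPRAS (Corollary~\ref{cor:automata}).
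\end{enumerate}

\noindent\textbf{Related work.} Sinclair and Jerrum~\cite{sj} showed that backtracking turns constant-factor value estimates into accurate samples, and Rohatgi et al.~\cite{vgb} developed this for process verifiers. Zhu and Lu~\cite{zhu} analyze SMC under small Bellman error, and Golowich et al.~\cite{rrr} analyze it under average-case errors. These are the closest guarantees to ours. Each starts from one given estimate and depends on its numerical error, which a monotone distortion can make exponentially large without changing the order of any two states. Without guidance, exponentially many queries can be necessary~\cite{zhu}. Moitra et al.~\cite{mrr} avoid value functions for low-dimensional convex rewards, using the scores of a Gaussian diffusion.

Our selection probabilities are the \emph{sensitivities} of Langberg and Schulman~\cite{ls}. After normalization they form Shtarkov's normalized maximum likelihood distribution~\cite{shtarkov}. We contribute their use on an evolving particle cloud, the analysis under one-sided and average-case assumptions, and the lower bound. Appendix~\ref{app:related} discusses other precursors.

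\section{Preliminaries}\label{sec:prelim}

The model is a Markov chain with a fixed initial state $x_T$ and kernels $\ppre_{t-1}(\cdot\mid x_t)$ for $t=T,\dots,1$. An initial noise draw counts as the first transition, and a transition may be a block of denoising steps or tokens. This covers continuous diffusion, discrete diffusion and autoregressive models. A \emph{query} returns one sample from one kernel at a chosen state. All functions and rules below are assumed measurable.

The reward is bounded above and may equal $-\infty$. We write
\[
V_t(x)=e^{v_t(x)}=\E_{\ppre}\big[e^{r(x_0)}\mid x_t=x\big],\qquad Z=V_T(x_T)>0,
\]
so that $v_t$ is the soft-value function. We also use $p^*$ for the law on paths with density $e^{r(x_0)}/Z$ with respect to $\ppre$. Note that $\E_{\ppre}V_t(x_t)=Z$ for all $t$.

Guidance has three parts:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item a \emph{signal} $s_t(x)$ with values in a set $\mathcal S$, such as a score, a feature vector, or the state itself;
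\item a \emph{class} $\cF$ of functions $\mathcal S\to[0,\infty)$, closed under positive scaling, with a nonzero member;
\item an optional initial estimate $\hat v_t(x)\in[-\infty,\infty)$, set to $0$ if none is available.
\end{itemize}
The \emph{candidates} at time $t$ are the functions
\begin{equation}\label{eq:candidate}
b_t(x)=e^{\hat v_t(x)}f(s_t(x)),\qquad f\in\cF.
\end{equation}
A different $f$ may be used at each time. When $\cF$ consists of the constants, this is the usual setting of one value estimate. In our upper bounds the class may also depend on $t$.

\section{Warm up: Resampling with a Known Baseline}\label{sec:warmup}

We first describe what a useful candidate looks like. The following definition adapts the joint baselines of~\cite{lcb}. It concerns the true values, and it measures failure under the aligned process.

\begin{definition}\label{def:baseline}
Nonnegative functions $b_T,\dots,b_1$ form a \textbf{$(\delta,C)$-baseline system} if
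\[
\Pr_{p^*}\big[V_{t-1}(x_{t-1})\le b_t(x_t)\text{ for all }t\big]\ge1-\delta
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\E_{\ppre}[b_t(x_t)]\le CZ.
\]
\end{definition}

For example, if $V_{t-1}(x_{t-1})\le LV_t(x_t)$ and $|\hat v_t-v_t|\le\Delta$, then $b_t=Le^{\Delta+\hat v_t}$ is a $(0,Le^{2\Delta})$-baseline system. The definition is much weaker than this. It allows arbitrary underestimates on paths that are rare under $p^*$, and it charges overestimates only on average.

Algorithm~\ref{alg:main} is the standard weighted particle scheme~\cite{delmoral}, with the selection rule left open. It makes $NT$ queries in $T$ parallel rounds. For the cloud at time $t$ we write $\gamma_t(\varphi)=\sum_iw_i\varphi(x^i)$.

\begin{algorithm}[h]
\caption{Weighted resampling}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $(x^i,w_i)\leftarrow(x_T,1/N)$ for $i=1,\dots,N$.
\FOR{$t=T,\dots,1$}
\STATE From the current cloud, compute probabilities $a_1,\dots,a_N>0$.
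\STATE Independently for $j=1,\dots,N$, draw $I_j\sim a$ and then $y^j\sim\ppre_{t-1}(\cdot\mid x^{I_j})$.
\STATE Replace the cloud by the particles $y^j$ with weights $w_{I_j}/(Na_{I_j})$.
\ENDFOR
\STATE Set $\hat Z=\sum_iw_ie^{r(x^i)}$. \textbf{Return} $x^i$ with probability $w_ie^{r(x^i)}/\hat Z$ (any particle if $\hat Z=0$).
\end{algorithmic}
\end{algorithm}

We say that the rule \emph{$K$-dominates} $b_T,\dots,b_1$ if, at every step,
\begin{equation}\label{eq:dominate}
w_i\,b_t(x^i)\le K\,a_i\,\gamma_t(b_t)\qquad\text{for all }i.
\end{equation}
For a known positive baseline, the SMC rule $a_i\propto w_ib_t(x^i)$ does so with $K=1$.

\begin{proposition}[Domination suffices]\label{prop:core}
Let $\hat q$ be the output law of Algorithm~\ref{alg:main}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the rule $K$-dominates a $(\delta,C)$-baseline system with $\delta\le1/2$, then
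\[
d_{TV}(\hat q,p^*)\le\delta+12KCT/N.
\]
\item If $V_{t-1}(x_{t-1})\le LV_t(x_t)$ almost surely for all $t$, and the rule $K$-dominates $V_T,\dots,V_1$, then $\E\hat Z=Z$ and $\E\hat Z^2\le(1+KL/N)^TZ^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:core}. It uses the baseline only in the analysis. The algorithm need not know the baseline or its scale.

\section{Efficient Sampling with Unknown Baselines}\label{sec:main}

We now choose a rule that satisfies \eqref{eq:dominate} for all candidates simultaneously.

\begin{definition}\label{def:sh}
A \emph{weighted list} is a finite sequence $\mu=((\mu_i,s_i))_i$ with $\mu_i\ge0$ and $s_i\in\mathcal S$. Write $\mu(f)=\sum_i\mu_if(s_i)$. The \textbf{sensitivities} of the list and the \textbf{Shtarkov number} of $\cF$ are
\[
\sigma_i(\mu)=\sup_{f\in\cF:\,\mu(f)>0}\frac{\mu_if(s_i)}{\mu(f)},
\qquad
\Sh(\cF)=\sup_\mu\sum_i\sigma_i(\mu),
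\]
where $\sup\emptyset=0$.
\end{definition}

Lists with one entry show that $\Sh(\cF)\ge1$. \textbf{Shtarkov Resampling} is Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:rule}
a_i\ \propto\ \sigma_i(\mu)+\frac1N,\qquad\text{where }\mu=\big((w_ie^{\hat v_t(x^i)},\,s_t(x^i))\big)_{i\le N}.
\end{equation}

\subsection{TV bounds}

The right side of \eqref{eq:rule} sums to at most $\Sh(\cF)+1\le2\Sh(\cF)$. Hence every candidate satisfies
\[
w_ib_t(x^i)\le\sigma_i(\mu)\,\gamma_t(b_t)\le2\Sh(\cF)\,a_i\,\gamma_t(b_t).
\]
Together with Proposition~\ref{prop:core}(a), this proves our upper bound.

\begin{theorem}[Alignment without value learning]\label{thm:upper}
If some candidates form a $(\delta,C)$-baseline system with $\delta\le1/2$, then SR satisfies
\[
d_{TV}(\hat q,p^*)\le\delta+\frac{24\,T\,C\,\Sh(\cF)}{N}.
\]
In particular, error $\delta+\epsilon$ costs $O(T^2C\,\Sh(\cF)/\epsilon)$ queries in total.
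\end{theorem}

SR evaluates the reward only in its last line. One cloud therefore serves every reward and temperature for which the class contains a baseline system, with the stated guarantee for each.

Any sequence of candidates can be scaled up and tried as a baseline system. This gives an oracle inequality, proved in Appendix~\ref{app:classes}.

\begin{corollary}[Competing with the best candidate]\label{cor:oracle}
Let
\[
\chi_t=\inf_{b_t}\ \frac{\E_{\ppre}[b_t(x_t)]}{Z}\cdot\E_{p^*}\Big[\frac{V_{t-1}(x_{t-1})}{b_t(x_t)}\Big],
\]
where the infimum is over candidates with finite positive mean under $\ppre$. Then SR satisfies
\[
d_{TV}(\hat q,p^*)\le10\sqrt{\Sh(\cF)/N}\ \sum_{t=1}^T\sqrt{\chi_t}.
\]
\end{corollary}

If $V_{t-1}(x_{t-1})\le LV_t(x_t)$, then $\chi_t\le L(1+\chi^2(p_t^*\,\|\,\hat p_t))$ for every $\hat p_t\propto b_t\ppre_t$, where subscripts denote time-$t$ marginals. For the class of constants, this recovers the $\chi^2$ bound of Golowich et al.~\cite{rrr} up to a constant factor.

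\subsection{Optimality for every class}

One might expect to beat SR by learning which candidate is right. To test this, let $Q(\cF,T,C)$ be the least worst-case expected number of queries of an algorithm that achieves $d_{TV}\le1/10$ on every $T$-step instance $(\ppre,r,\hat v,s)$ whose candidates include a $(1/20,C)$-baseline system. The algorithm knows $r$, $\hat v$, $s$ and $\cF$. It may query any state in any order, and its computation is unrestricted. Queries used for training count toward $Q$.

\begin{theorem}[The Shtarkov number determines the query complexity]\label{thm:lower}
Let some weighted list have sensitivities $\sigma_i$, and let $n$ be the largest power of two not exceeding $\sum_i\lfloor C\sigma_i/4\rfloor$. If $n\ge8$ and $T\ge8\log_2(20n)$, then
\begin{equation}\label{eq:lower}
Q(\cF,T,C)\ge\frac{n\,T^2}{2000\log^2(20n)}.
\end{equation}
Consequently, there is an absolute $c>0$ with the following property. For every class with $\Sh(\cF)<\infty$ there is $C_0(\cF)$ such that, for $C\ge C_0(\cF)$ and $T\ge8\log_2(5C\,\Sh(\cF))$,
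\[
\frac{c\,T^2\,C\,\Sh(\cF)}{\log^2(C\,\Sh(\cF))}\ \le\ Q(\cF,T,C)\ \le\ 481\,T^2\,C\,\Sh(\cF).
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, turns the list into $n$ parallel lanes of generation. For each lane, the class contains a baseline suited to that lane being the valuable one. The valuable lane differs from the others only by a bias of order $(\log n)/T$ per step, so each lane takes about $T^2/\log^2n$ queries to inspect.

\subsection{Properties of the Shtarkov number}\label{sec:properties}

The results of this subsection are proved in Appendix~\ref{app:classes}. The first explains why large classes can be cheap.

\begin{lemma}[Closure]\label{lem:closure}
Closing $\cF$ under finite sums and finite pointwise maxima does not change any sensitivity.
\end{lemma}

\begin{proposition}\label{prop:classes}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The class generated from nonnegative functions $\phi_1,\dots,\phi_k$ by scaling, sums and maxima has $\sigma_i=\max_q\mu_i\phi_q(s_i)/\mu(\phi_q)$, with $0/0=0$, and $\Sh\le k$.
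\item The class $\{|\langle\theta,\cdot\rangle|:\theta\in\R^d\}$ on $\R^d$ has $\Sh=d$. Each sensitivity is the value of a linear program.
\item The positive nondecreasing functions on $\R$ with $\sup f\le e^D\inf f$ have $\lfloor D\rfloor/3\le\Sh\le1+2D$.
\item The positive multiples of $\{e^{\langle\theta,\cdot\rangle}:\theta\in\R^d\}$ on $\{\pm1\}^d$ have $\Sh=2^d$.
\end{enumerate}
The lower bounds in (b)--(d) are witnessed by lists in which every sensitivity is at least $1/3$.
\end{proposition}

For the classes in (b)--(d), the bound \eqref{eq:lower} therefore applies as soon as $C$ exceeds an absolute constant. For (b), the bound $\Omega(dT^2/\log^2d)$ holds even if $\hat v=0$ and $V_t$ is exactly linear in the features (Appendix~\ref{app:lower}). Parts (b) and (d) have essentially the same number of parameters, yet their costs differ exponentially.

\subsubsection*{Rankings are enough}

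A \emph{judge} is a relation $\succeq_t$ on the states at each time $t\ge1$ such that, for all $x$ and $y$, at least one of $x\succeq_ty$ and $y\succeq_tx$ holds. It need not be transitive. Following the imprecise comparisons of~\cite{ajtai}, we call it \emph{$\Delta$-accurate} if
\[
x\succeq_ty\quad\Longrightarrow\quad V_t(x)\ge e^{-\Delta}V_t(y).
\]
Close calls may be decided arbitrarily, and states at different times are never compared. Any score that is an unknown, strictly increasing, time-dependent function of an estimate within $\Delta/2$ of $v_t$ defines such a judge. Given $D\ge0$, we use the \emph{reciprocal-rank rule}
\begin{equation}\label{eq:rank}
a_i\ \propto\ \frac{w_i}{\max\big\{\sum_{j:\,x^j\succeq_tx^i}w_j,\ \ e^{-D}\sum_jw_j\big\}}.
\end{equation}

\begin{theorem}[Alignment from comparisons]\label{thm:judge}
Suppose the judge is $\Delta$-accurate and, with probability at least $1-\delta\ge1/2$ under $p^*$,
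\begin{equation}\label{eq:step}
V_{t-1}(x_{t-1})\le\min\{LV_t(x_t),\ e^DZ\}\qquad\text{for all }t.
\end{equation}
Then Algorithm~\ref{alg:main} with rule \eqref{eq:rank} satisfies
\[
d_{TV}(\hat q,p^*)\le\delta+\frac{12\,T\,(L+1)\,e^{\Delta}\,(1+2D)}{N}.
\]
\end{theorem}

The rule does not use $\Delta$ or $L$. The first bound in \eqref{eq:step} is a high-probability form of the action-level coverage assumed in~\cite{vgb,rrr}. The second always holds with $D=2B$ when $|r|\le B$. \textbf{The total cost is thus linear in $B$, with no training stage.}

The parameter $D$ can also be tied to the cost of unguided sampling. Suppose $e^r\le n_0Z$ outside a set of $p^*$-probability $\eta$, so that rejection sampling from $\ppre$ achieves error $O(\eta)$ with about $n_0$ generations. Doob's inequality for the $\ppre$-martingale $V_t(x_t)$ gives $\Pr_{p^*}[\max_tV_t(x_t)>e^DZ]\le\eta+n_0e^{-D}$. Hence $D=\log(n_0/\eta)$ suffices, at an extra error of $2\eta$.

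\subsection{Example: Gaussian diffusion}

For continuous diffusion, the coverage condition follows from the noise schedule. Let $X$ have the data law, and let $Y_\tau=\tau X+B_\tau$ for an independent standard Brownian motion $B_\tau$ in $\R^d$. Then $(Y_0,Y_h,\dots,Y_{Jh},X)$ is a Markov chain with $T=J+1$ transitions. Up to rescaling, it is the exact reversal of Gaussian noising. The following result, proved in Appendix~\ref{app:diffusion}, plays the role of the Gaussian-mixture calculation in~\cite{lcb}.

\begin{proposition}\label{prop:diffusion}
Let $\|X\|\le R$, let $r$ be $L_r$-Lipschitz with $L_r>0$, and let $\delta\in(0,1/2]$. Choose $J\ge1$ and $h$ such that
\[
Jh\ge4dL_r^2\big(2+\log(2/\delta)\big)^2,\qquad 16hR^2\log(2J/\delta)\le1.
\]
Then \eqref{eq:step} holds with $L=e$ and $D=2RL_r$, with probability at least $1-\delta$ under $p^*$.
\end{proposition}

These conditions can be met with $T=\widetilde O(1+dR^2L_r^2)$. For \emph{every} bounded data law and Lipschitz reward, a $\Delta$-accurate judge therefore gives error $\epsilon$ with $\widetilde O(e^\Delta d^2(1+RL_r)^5/\epsilon)$ queries.

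\subsection{Example: automata and hidden Markov models}

For finite-state problems, the values can be $\#$P-hard to compute while visibly belonging to a small class. No assumption on the quality of guidance is then needed.

\begin{corollary}\label{cor:automata}
Let $\Sigma$ be a finite alphabet, let $\epsilon\in(0,1)$, and let $W:\Sigma^T\to[0,\infty)$ be a nonzero function of one of the following forms.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $W(x)=P(x)e^{r(x)}$. Here $P$ is the length-$T$ output law of a $d$-state HMM, and $r(x)$ is the largest total weight of an accepting run on $x$ of an $m$-state weighted nondeterministic automaton, or $-\infty$ if there is none. Put $k=dm$.
\item $W(x)=|P(x)-P'(x)|$, for two HMMs with $k$ states in total.
\end{enumerate}
With $N=O(k|\Sigma|T/\epsilon)$, SR samples from the law proportional to $W$ within total variation $\epsilon$. With $N=O(k|\Sigma|T/\epsilon^2)$, it estimates $\sum_xW(x)$ to relative error $\epsilon$ with probability at least $3/4$. The running time is polynomial when the probabilities and exponentiated weights are given as rationals.
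\end{corollary}

The proof is in Appendix~\ref{app:automata}. Part (a) contains the theorem of Arenas et al.~\cite{acjr} that counting the length-$T$ words accepted by a nondeterministic automaton (\#NFA) admits an FPRAS. For a binary automaton with $m$ states and $m'$ transitions, SR uses $O(T^2m(m+m')/\epsilon^2)$ arithmetic operations. For comparison, the bound of Meel and de Colnet~\cite{mdc} is $O(T^2m^3\log(Tm)/\epsilon^2)$. Sun and Meel~\cite{sunmeel} give a polynomial-time method for NFA-constrained generation with HMMs. Part (b) is an FPRAS for $d_{TV}(P,P')$. It covers mixtures of polynomially many product distributions; single products were treated by Feng et al.~\cite{fgjw}.

\section{Conclusion}

Provable alignment does not require a calibrated value function. A class that contains a baseline system is enough, and its Shtarkov number determines the worst-case cost. In particular, a signal that only ranks states gives a cost linear in the reward range.

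Several questions remain. SR uses at least order $T$ particles in our bounds, so it does not offer the compute multipliers near one that trained LCBs achieve in practice. Our lower bound concerns the total cost of one sample, and leaves room for training to pay off over many samples or prompts. It does not settle the dependence on $\epsilon$, or the regime $C<C_0(\cF)$ for a general class. Finally, we have run no experiments, and how well practical signals rank states is an empirical question.

\appendix

\section{Related works}\label{app:related}

For the class of all nonnegative functions on finitely many bins, SR gives each occupied bin roughly the same effort. This is the idea of Chen's stratified tree estimator~\cite{chen} and of the weighted ensemble method~\cite{we}.

Several methods exploit order alone. Reciprocal-rank weights appear in the $1/k$ ensemble of Hesselbo and Stinchcombe~\cite{hs}, where they cover all temperatures of a fixed energy. Adaptive multilevel splitting~\cite{ams} simulates rare events using only the order of a reaction coordinate, which it compares across times. Approximate counting for knapsack~\cite{knapsack} uses an exact order on the states of an explicit branching program. The summation in Lemma~\ref{lem:tournament} is of the kind used for bandits with feedback graphs~\cite{alon}.

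Sums of suprema of probabilities also appear in reinforcement learning, under the name coverability~\cite{xie}. The bound in Proposition~\ref{prop:classes}(b) is standard in the coreset literature. The last step of our lower bound is the usual change of measure for best-arm identification~\cite{mt}.

\section{Proofs for Section \ref{sec:warmup}}\label{app:core}

Let each particle carry its ancestral path, so that $\gamma_t$ acts on functions of partial paths $\xi=(x_T,\dots,x_t)$. Let $\cH_t$ be the history of the algorithm up to the creation of the cloud at time $t$. For $\varphi\ge0$, write $P\varphi(\xi)=\E_{y\sim\ppre_{t-1}(\cdot\mid x_t)}\varphi(\xi,y)$. Then
\begin{equation}\label{eq:unbiased}
\E[\gamma_{t-1}(\varphi)\mid\cH_t]=N\sum_ia_i\frac{w_i}{Na_i}P\varphi(\xi^i)=\gamma_t(P\varphi).
\end{equation}
By induction, $\E\gamma_t(\varphi)=\E_{\ppre}\varphi$.

\subsection{Proof of Proposition \ref{prop:core}(a)}

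Rescale $e^r$ and the $b_t$ together so that $Z=1$. Let $\cG$ be the set of complete paths with $V_{t-1}(x_{t-1})\le b_t(x_t)$ for all $t$, and put $g=p^*(\cG)\ge1-\delta\ge1/2$. Fix a set $E$ of outputs, and define
\[
\varphi_t^E(\xi)=\E_{\ppre}\big[e^{r(x_0)}1_{\cG}1\{x_0\in E\}\mid\xi\big],\qquad
\varphi_t(\xi)=\E_{\ppre}\big[e^{r(x_0)}1_{\cG}\mid\xi\big].
\]
We track four quantities:
\[
A_t=\gamma_t(\varphi^E_t),\qquad G_t=\gamma_t(\varphi_t),\qquad M_t=\gamma_t(V_t),\qquad U_t=\frac KN\gamma_t(b_t).
\]
They satisfy $0\le A_t\le G_t\le M_t$. Initially $A_T\ge p^*(E)-\delta$, $G_T=g$ and $M_T=1$. By unbiasedness,
\[
u:=\sum_{t=1}^T\E U_t\le KCT/N.
\]
Put $R_t=A_t/M_t\in[0,1]$, with $0/0=0$. The last line of the algorithm gives $\hat q(E)\ge\E R_0$.

Condition on $\cH_t$, and let $(\alpha_j,g_j,m_j)$ be the contributions of the $j$th new particle to $(A_{t-1},G_{t-1},M_{t-1})$. These triples are i.i.d., with mean $(A_t,G_t,M_t)/N$ by \eqref{eq:unbiased}, and $\alpha_j\le g_j\le m_j$. If $g_j>0$, then the transition that created particle $j$ satisfies $V_{t-1}(y^j)\le b_t(x^{I_j})$. By \eqref{eq:dominate},
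\begin{equation}\label{eq:small}
g_j>0\quad\Longrightarrow\quad m_j\le\frac{w_{I_j}b_t(x^{I_j})}{Na_{I_j}}\le U_t.
\end{equation}

\paragraph{The bias of one step.} We claim that, when $M_t>0$,
\begin{equation}\label{eq:bias}
\E[R_{t-1}\mid\cH_t]\ge R_t-U_t/M_t.
\end{equation}
If $U_t=0$, then $A_t=0$ by \eqref{eq:small}, and the claim is trivial. Otherwise symmetry, \eqref{eq:small}, independence and Jensen's inequality give
\begin{align*}
\E[R_{t-1}\mid\cH_t]
&=N\,\E\Big[\frac{\alpha_1}{m_1+\sum_{j\ge2}m_j}\,\Big|\,\cH_t\Big]
\ \ge\ N\,\E\Big[\frac{\alpha_1}{U_t+\sum_{j\ge2}m_j}\,\Big|\,\cH_t\Big]\\
&\ge\frac{A_t}{U_t+M_t}\ \ge\ R_t-\frac{U_t}{M_t}.
\end{align*}

\paragraph{The cloud rarely loses its value.} Let $\Lambda_t$ be the event that $G_{t'}>g/2$ for all $t'\ge t$. We claim that $\Pr[\Lambda_0^c]\le4u/g$. By \eqref{eq:small},
\begin{equation}\label{eq:variance}
\Var(G_{t-1}\mid\cH_t)\le N\,\E[g_1^2\mid\cH_t]\le U_tG_t.
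\end{equation}
Let $\psi(z)=(g-z)_+^2$. If $G_t\le g$, then
\[
\E[\psi(G_{t-1})\mid\cH_t]\le(g-G_t)^2+U_tG_t\le\psi(G_t)+gU_t.
\]
If $G_t>g$, then $(g-z)_+\le(g/G_t)|G_t-z|$ for all $z\ge0$, so
\[
\E[\psi(G_{t-1})\mid\cH_t]\le(g/G_t)^2U_tG_t\le\psi(G_t)+gU_t.
\]
Stop the first time that $G_t\le g/2$, or at $t=0$, and call the stopped value $G_*$. Since $\psi(G_T)=0$,
\[
\E\psi(G_*)=\sum_{t=1}^T\E\big[1_{\Lambda_t}(\psi(G_{t-1})-\psi(G_t))\big]\le gu.
\]
On $\Lambda_0^c$ we have $\psi(G_*)\ge g^2/4$, which proves the claim.

\paragraph{Summing over steps.} On $\Lambda_t$ we have $M_t>g/2$. Using \eqref{eq:bias} and $R_{t-1}\le1$,
\[
\E[R_{t-1}1_{\Lambda_{t-1}}]\ge\E[R_t1_{\Lambda_t}]-\frac2g\E U_t-\Pr[\Lambda_t\setminus\Lambda_{t-1}].
\]
The event $\Lambda_T$ is certain, so summing over $t$ gives
\[
\hat q(E)\ge R_T-\frac{2u}g-\Pr[\Lambda_0^c]\ge p^*(E)-\delta-\frac{6u}{g}\ge p^*(E)-\delta-\frac{12KCT}{N}.
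\]
Taking the supremum over $E$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:core}(b)}

Use the same notation with $b_t=LV_t$. Now $\cG$ has full probability, so $G_t=M_t$ almost surely, and $U_t=KLM_t/N$. By \eqref{eq:unbiased} and \eqref{eq:variance},
\[
\E[M_{t-1}\mid\cH_t]=M_t,\qquad\E[M_{t-1}^2\mid\cH_t]\le(1+KL/N)M_t^2.
\]
Since $M_T=Z$ and $M_0=\hat Z$, the result follows by iteration.\qed

\section{Proofs for guidance classes}\label{app:classes}

\subsection{Proof of Corollary \ref{cor:oracle}}

We may assume that every $\chi_t$ is finite. Choose candidates with $\E_{\ppre}b_t=Z$ and finite $\chi_t'=\E_{p^*}[V_{t-1}(x_{t-1})/b_t(x_t)]$. For $\lambda_t>0$, Markov's inequality and a union bound show that the candidates $\lambda_tb_t$ form a baseline system with
\[
\delta=\sum_t\chi_t'/\lambda_t,\qquad CT=\sum_t\lambda_t.
\]
Take $\lambda_t=\sqrt{N\chi_t'/(24\Sh(\cF))}$. Both terms in Theorem~\ref{thm:upper} then equal $\sqrt{24\Sh(\cF)/N}\sum_t\sqrt{\chi_t'}$. Their sum bounds the error: by the theorem if $\delta\le1/2$, and trivially otherwise. Use $2\sqrt{24}<10$ and take the infimum over candidates.\qed

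\subsection{Proof of Lemma \ref{lem:closure}}

Fix a list and an index $i$. The inequality $\mu_if(s_i)\le\sigma_i\mu(f)$ holds for all $f\in\cF$ and is preserved by scaling and sums. Suppose it holds for $f$ and $f'$, and that $f(s_i)\ge f'(s_i)$. Then
\[
\mu_i\max(f,f')(s_i)=\mu_if(s_i)\le\sigma_i\mu(f)\le\sigma_i\mu(\max(f,f')).
\]
So the inequality holds throughout the closure, and $\sigma_i$ does not increase. Enlarging the class cannot decrease it.\qed

\subsection{Rankings}

\begin{lemma}\label{lem:tournament}
Let $w_i>0$ sum to one. Let $\succeq$ be a relation on the indices such that $i\succeq j$ or $j\succeq i$ for all $i,j$. Put
\[
H_i=\sum_{j\succeq i}w_j,\qquad\rho_i=\frac{w_i}{\max\{H_i,e^{-D}\}}.
\]
Then $\sum_i\rho_i\le1+2D$. Moreover, let $\Delta\ge0$, and let $f_i>0$ satisfy $\max f\le e^D\min f$ and $f_j\ge e^{-\Delta}f_i$ whenever $j\succeq i$. Then $w_if_i\le e^\Delta\rho_i\sum_jw_jf_j$.
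\end{lemma}

\begin{proof}
For $z>0$, let $I_z=\{i:H_i\le z\}$ and let $w(I_z)$ be its total weight. Every pair in $I_z$ is related in at least one direction, so
\[
w(I_z)^2\le2\sum_{i\in I_z}w_iH_i\le2z\,w(I_z).
\]
Thus $w(I_z)\le2z$. Since $1/\max\{H_i,e^{-D}\}=1+\int_{e^{-D}}^11\{H_i\le z\}z^{-2}\,dz$, we obtain
\[
\sum_i\rho_i=1+\int_{e^{-D}}^1\frac{w(I_z)}{z^2}\,dz\le1+2D.
\]
For the second claim, $\sum_jw_jf_j$ is at least $e^{-\Delta}f_iH_i$ and also at least $e^{-D}f_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:judge}]
Define
\[
b_t(x)=\max\big\{Z,\ \min\{LV_t(x),e^DZ\}\big\}.
\]
We have $\E_{\ppre}b_t\le(L+1)Z$. By \eqref{eq:step}, these functions form a $(\delta,L+1)$-baseline system. They take values in $[Z,e^DZ]$. Clipping is nondecreasing and $1$-Lipschitz on the logarithmic scale, so $x\succeq_ty$ implies $b_t(x)\ge e^{-\Delta}b_t(y)$.

Apply Lemma~\ref{lem:tournament} to the normalized weights of the cloud, with $f_i=b_t(x^i)$. Rule \eqref{eq:rank} is $a_i=\rho_i/\sum_j\rho_j$, so \eqref{eq:dominate} holds with $K=e^\Delta(1+2D)$. Proposition~\ref{prop:core}(a) gives the result.
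\end{proof}

\subsection{Proof of Proposition \ref{prop:classes}}

Entries of weight zero can be discarded throughout.

(a) The formula follows from Lemma~\ref{lem:closure}. Bound the maximum over $q$ by the sum over $q$, and then sum over $i$.

(b) On the span of the $s_i$, the map $\theta\mapsto\|\theta\|_\mu=\sum_i\mu_i|\langle\theta,s_i\rangle|$ is a norm, and
\[
\sigma_i=\max\{\mu_i\langle\theta,s_i\rangle:\|\theta\|_\mu\le1\}.
\]
This is a linear program. Let $d'\le d$ be the dimension of the span. Choose vectors $\theta_1,\dots,\theta_{d'}$ in the unit ball that maximize the absolute determinant (an Auerbach basis). By Cramer's rule, every $\theta$ in the unit ball has coordinates of absolute value at most one in this basis. Hence $\sigma_i\le\sum_q\mu_i|\langle\theta_q,s_i\rangle|$, and $\sum_i\sigma_i\le\sum_q\|\theta_q\|_\mu\le d$. Conversely, the list of the $d$ standard basis vectors has all sensitivities equal to one.

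(c) The upper bound is Lemma~\ref{lem:tournament} with $\Delta=0$. For the lower bound, take $s_i=i$ and $\mu_i=2^{-i}$ for $1\le i\le\lfloor D\rfloor$. The function equal to $e^D$ on $[i,\infty)$ and to $1$ elsewhere gives
\[
\sigma_i\ge\frac{2^{-i}e^D}{2\cdot2^{-i}e^D+1}\ge\frac13.
\]

(d) The sensitivities of entries that share a signal sum to at most one, so $\Sh\le2^d$. For the uniform list on $\{\pm1\}^d$, taking $\theta=\lambda s_i$ with $\lambda\to\infty$ shows that $\sigma_i=1$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{A list with uniformly large sensitivities.} Put $n_i=\lfloor C\sigma_i/4\rfloor$. Delete entry $i$ if $n_i=0$, and otherwise split its weight equally among $n_i$ copies. Delete further entries until $n$ remain. Deletion does not decrease the sensitivity of any remaining entry. We obtain a list $((\lambda_k,\bar s_k))_{k\le n}$ with all sensitivities at least $4/C$. Since $\cF$ is closed under scaling, there are $f_1,\dots,f_n\in\cF$ with
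\begin{equation}\label{eq:slots}
\lambda_kf_k(\bar s_k)=1,\qquad\sum_{j=1}^n\lambda_jf_k(\bar s_j)\le C/2.
\end{equation}

\paragraph{The instances.} Write $n=2^\ell$ and $J=T-\ell\ge T/2$. Define $\beta>0$ by $(1+\beta)^J=20n$. Since $\log(20n)/J\le1/4$,
\[
\beta\le\frac{2\log(20n)}J\le\frac{4\log(20n)}T\le\frac12.
\]
For $\theta\in\{0,1,\dots,n\}$, define model $\theta$ as follows. The first $\ell$ transitions descend a complete binary tree using fair coins, and end in one of the lanes $1,\dots,n$. In each of the other $J$ transitions, the chain either stays alive in its lane or moves to an absorbing dead state. The survival probability is $(1+\beta)/2$ in lane $\theta$ and $1/2$ in all other lanes. Model $0$ has no biased lane. The reward is $0$ at living terminal states and $-\infty$ at the dead state.

Count the tree nodes as living states. At each time there are at most $n$ living states, and we give them distinct indices in $\{1,\dots,n\}$. A state with index $k$ has signal $\bar s_k$ and $e^{\hat v_t}=\lambda_k$. The dead state has $\hat v_t=-\infty$ and an arbitrary signal. The state space, $r$, $\hat v$ and $s$ do not depend on $\theta$.

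\paragraph{The instances satisfy the promise.} Fix $\theta\ge1$. Let $z=(z_T,\dots,z_0)$ be the unique path that ends alive in lane $\theta$. It is $20n$ times as likely as each of the other $n-1$ surviving paths, so
\[
p^*(z)=\frac{20n}{21n-1}>\frac{19}{20}.
\]
If $z_t$ has index $k$, consider the candidate
\[
b_t(x)=V_{t-1}(z_{t-1})\,e^{\hat v_t(x)}f_k(s_t(x)).
\]
By \eqref{eq:slots}, $b_t(z_t)=V_{t-1}(z_{t-1})$, so all the baseline inequalities hold on $z$.

Let $\pi_t=\Pr_{\ppre}[x_t=z_t]$. No living state at time $t$ is more likely than $z_t$, and $\pi_t\le2\pi_{t-1}$. Therefore
\[
\E_{\ppre}[b_t(x_t)]\le V_{t-1}(z_{t-1})\,\pi_t\,\frac C2\le C\,\pi_{t-1}V_{t-1}(z_{t-1})\le CZ.
\]
These candidates form a $(1/20,C)$-baseline system.

\paragraph{Finding the biased lane.} Consider a valid algorithm that makes at most $Q$ queries in expectation on each model $\theta\ge1$. Abort it if it is about to exceed $10Q$ queries. On model $\theta\ge1$, the truncated algorithm outputs the living terminal state of lane $\theta$ with probability at least $\frac{19}{20}-\frac1{10}-\frac1{10}=\frac34$.

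Let $\mathbb P_\theta$ be the law of its transcript and output on model $\theta$, and let $N_\theta$ count its queries at living states of lane $\theta$. Under $\mathbb P_0$, fewer than $n/3$ lanes have $\E_0N_\theta>30Q/n$, and fewer than $n/3$ lanes are output with probability above $3/n$. Fix a lane $\theta$ in neither group. Since $n\ge8$,
\[
d_{TV}(\mathbb P_0,\mathbb P_\theta)\ge\frac34-\frac38=\frac38.
\]
Models $0$ and $\theta$ differ only at living states of lane $\theta$. Pinsker's inequality and the chain rule give
\[
\frac14\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\E_0[N_\theta]\cdot\frac12\log\frac1{1-\beta^2}\le\frac{30Q}{n}\beta^2.
\]
Thus $Q\ge n/(120\beta^2)\ge nT^2/(1920\log^2(20n))$, which proves \eqref{eq:lower}.

\paragraph{The two-sided bound.} Fix a list of some length $k_0$ with $\sum_i\sigma_i\ge\Sh(\cF)/2$, and put $C_0(\cF)=\max\{256,16k_0\}$. For $C\ge C_0(\cF)$,
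\[
\frac{C\,\Sh(\cF)}{16}\le\frac{C\,\Sh(\cF)}8-k_0\le\sum_i\Big\lfloor\frac{C\sigma_i}4\Big\rfloor\le\frac{C\,\Sh(\cF)}4.
\]
Hence $8\le C\,\Sh(\cF)/32\le n\le C\,\Sh(\cF)/4$, and \eqref{eq:lower} gives the lower bound. The upper bound is Theorem~\ref{thm:upper} with $N=\lceil480\,TC\,\Sh(\cF)\rceil$.\qed

\paragraph{Exactly linear values.} For the class of Proposition~\ref{prop:classes}(b) with $d\ge8$, take $C=4$ and the list of standard basis vectors with unit weights. Give the dead state the signal $0$ and set $\hat v=0$ everywhere, which leaves the candidates unchanged. The living states at each time now have distinct basis vectors as signals, so $V_t$ is exactly a linear function of $s_t$. The proof uses correctness only on models $1,\dots,n$, so the lower bound persists under exact realizability.

\section{Proof of Proposition \ref{prop:diffusion}}\label{app:diffusion}

The reward varies by at most $2RL_r$ on the ball, so $V_t\le e^{2RL_r}Z$. It remains to bound the one-step ratios. Under the aligned path law, $X$ has law $p^*(x_0)$ and $B_\tau$ is still an independent Brownian motion. Let $\nu_\tau$ and $\nu_\tau^*\propto e^r\nu_\tau$ be the conditional laws of $X$ given $Y_\tau$ under $\ppre$ and $p^*$. The exponentiated value at $Y_\tau$ is $\nu_\tau(e^r)$.

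\paragraph{Intermediate steps.} Write $Y_{\tau+h}-Y_\tau=hX+\sqrt h\,\zeta$, where $\zeta$ is standard Gaussian and independent of $(X,Y_\tau)$. By Bayes' rule, $\nu_{\tau+h}\propto\ell\,\nu_\tau$, where
\[
\ell(x)=\exp\big(\sqrt h\langle\zeta,x\rangle-h\|x-X\|^2/2\big).
\]
The one-step ratio is therefore
\[
\rho=\frac{\nu_{\tau+h}(e^r)}{\nu_\tau(e^r)}=\frac{\nu_\tau^*(\ell)}{\nu_\tau(\ell)}.
\]
For $\lambda\ge1$, Jensen's inequality gives $\rho^\lambda\le\nu_\tau^*(\ell^\lambda)\,\nu_\tau(\ell^{-\lambda})$. For $x,x'$ in the ball,
\[
\log\frac{\ell(x)}{\ell(x')}\le\sqrt h\langle\zeta,x-x'\rangle+2hR^2.
\]
Integrating over $\zeta$ first, we get
\[
\E_{p^*}\rho^\lambda\le\exp(2\lambda^2hR^2+2\lambda hR^2)\le\exp(4\lambda^2hR^2).
\]
Take $\lambda=1/(8hR^2)\ge2\log(2J/\delta)\ge1$. Markov's inequality gives $\Pr_{p^*}[\rho>e]\le e^{-\lambda/2}\le\delta/(2J)$.

\paragraph{The last step.} Let $\tau=Jh$. The ratio is now
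\[
\rho=e^{r(X)}/\nu_\tau(e^r)=e^{r(X)}\nu_\tau^*(e^{-r}).
\]
Given $Y_\tau$, draw $X'\sim\nu_\tau^*$ independently of $X$. Under $p^*$, both $Y_\tau/\tau-X$ and $Y_\tau/\tau-X'$ have law $N(0,I/\tau)$. Put $\lambda=2+\log(2/\delta)$ and $a=2\lambda L_r/\sqrt\tau\le d^{-1/2}$. By Jensen's inequality, the triangle inequality and Cauchy--Schwarz,
\[
\E_{p^*}\rho^\lambda\le\E e^{\lambda L_r\|X-X'\|}\le\E e^{a\|\zeta\|}\le e^{a\sqrt d+a^2/2}\le e^2.
\]
The third inequality is Gaussian concentration for the $1$-Lipschitz function $\|\zeta\|$, whose mean is at most $\sqrt d$. Hence $\Pr_{p^*}[\rho>e]\le e^{2-\lambda}=\delta/2$. A union bound over the $J+1$ steps completes the proof.\qed

\section{Proof of Corollary \ref{cor:automata}}\label{app:automata}

Take the base chain that appends a uniform symbol at each step, so that $x_t$ is a prefix of length $T-t$. Use the reward $\log W$ and $\hat v=0$. Then
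\[
V_t(x)=|\Sigma|^{-t}\sum_{y\in\Sigma^t}W(xy),\qquad Z=|\Sigma|^{-T}\sum_{x\in\Sigma^T}W(x),
\]
and $V_{t-1}(xa)\le|\Sigma|V_t(x)$ for every symbol $a$.

\paragraph{The values lie in a small class.} In case (a), let $\alpha_h(x)$ be the probability that the HMM emits the prefix $x$ and ends in state $h$. Let $\omega_q(x)$ be the exponential of the largest weight of a run on $x$ from an initial state to $q$, or zero if there is none. Use the $dm$ features $\phi_{h,q}=\alpha_h\omega_q$. Splitting HMM paths and automaton runs at the end of $x$ gives
\[
W(xy)=\max_q\ \omega'_q(y)\sum_h\alpha'_h(y)\,\phi_{h,q}(x).
\]
Here $\alpha_h'(y)$ is the probability of emitting $y$ from $h$, and $\omega'_q(y)$ is the exponential of the largest weight of an accepting run on $y$ from $q$, or zero. So $V_t$ belongs to the class of Proposition~\ref{prop:classes}(a).

In case (b), let $s(x)\in\R^k$ concatenate the forward probabilities of the two HMMs. For each suffix $y$ there is a vector $\theta(y)$ with $W(xy)=|\langle\theta(y),s(x)\rangle|$. So $V_t$ is a finite sum of members of the class of Proposition~\ref{prop:classes}(b), and Lemma~\ref{lem:closure} applies.

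\paragraph{Accuracy.} In both cases SR $2k$-dominates the true values, and the functions $|\Sigma|V_t$ form a $(0,|\Sigma|)$-baseline system. Proposition~\ref{prop:core}(a) gives the sampling claim. For $N\ge16k|\Sigma|T/\epsilon^2$, Proposition~\ref{prop:core}(b) gives
\[
\Var(\hat Z)/Z^2\le e^{\epsilon^2/8}-1\le\epsilon^2/4.
\]
Chebyshev's inequality gives the estimation claim for $|\Sigma|^T\hat Z$.

\paragraph{Running time.} Each new particle's features follow from its parent's by one step of dynamic programming. The sensitivities are computed as in Proposition~\ref{prop:classes}.

To control bit lengths, let $H$ be the power of two in $[2N,4N)$. Replace each $a_i$ by $\lceil Ha_i/2\rceil/H$. These numbers sum to at most $1/2+N/H\le1$, and we add the remainder to the first one. This at most doubles $K$, which we offset by doubling $N$. Every weight is now a product of at most $T+1$ ratios of integers of size $O(N^2)$. All numbers in the algorithm therefore have polynomial bit length.

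For \#NFA on a binary alphabet, take $d=1$, $P$ uniform and all automaton weights zero. The features indicate the set of reachable states. A round takes $O(N(m+m'))$ operations to update these sets, compute the sensitivities and resample by the alias method. There are $T$ rounds and $N=O(mT/\epsilon^2)$, which gives the operation count stated after the corollary.\qed

\end{document}
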